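\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cond}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathbb{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}

\title{A short proof of the error bound for multilevel Gaussian process emulators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multilevel emulator fits one Gaussian process (GP) to each difference between consecutive fidelities of a simulator. Ehara and Guillas allocate the runs among the levels by minimizing a high-probability error bound, in which a level with $N$ runs and Mat\'ern smoothness $\nu$ contributes a term of order $N^{-\nu/d}\log^{1/2}N$. Their proof rests on two substantial results, one from scattered data approximation and one on suprema of Gaussian processes. We prove the bound from first principles in three short lemmas. The main step is to extrapolate to the worst predicted input along a line through a single design point. This replaces polynomial reproduction in several variables, for every dimension and smoothness. The theorem is obtained in full, uniformly over the inputs and with misspecified kernels.
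\end{abstract}

\section{Introduction}

Many simulators can be run at several resolutions, the finer ones being more accurate and more expensive. An emulator of the finest version can then be assembled from emulators of the coarsest version and of the successive corrections. To divide a budget among these pieces before any run is made, one needs to know how the total error depends on the number of runs at each level.

Ehara and Guillas \cite{EG} answer this question for GP emulators with Mat\'ern kernels on uniform grids. Their main theorem \cite[Theorem 3]{EG} bounds the error, with any prescribed probability less than one, by a multiple of
\begin{equation}\label{rate}
\sum_{l=1}^{L}|h_l-h_{l-1}|^{2\alpha}N_l^{-\nu_l/d}\log^{1/2}N_l ,
\end{equation}
where $h_l$, $N_l$ and $\nu_l$ are the resolution, the number of runs and the kernel smoothness at level $l$. Their derivation quotes two results, and these contain the difficulty.

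The first is the estimate of Wu and Schaback \cite{WS} that the power function is at most a constant times the $\nu$th power of the fill distance. For general $\nu$ and $d$, the proofs known to us first show that the design points near any input control all polynomials of a given degree in $d$ variables, with uniform constants. This is done by perturbing a unisolvent configuration, or by norming sets and Markov's polynomial inequality \cite{JSW}, \cite[Chapters 3 and 11]{Wendland}. The route through functions with scattered zeros \cite{NWW,KS} needs the same step, as well as polynomial approximation in Sobolev spaces. Recent work on multilevel emulators \cite{STK} also takes the estimate from the literature. The second result is the uniform kriging bound of Wang, Tuo and Wu \cite{WTW}, extended in \cite{TW}. It relies on an entropy bound for Gaussian suprema and on the Borell--TIS concentration inequality.

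We simplify both parts and quote neither result. First, we bound the power function with one design point and one explicit formula on a line. Richardson extrapolation \cite{RG} with widely spaced nodes puts most of its weight on the nearest node. If that node is a design point, where the power function vanishes, then the maximum $P$ of the power function satisfies $P\le P/2+Ch^\nu$, with $h$ the fill distance. The other nodes need not be design points, so no question of unisolvence arises. Second, we estimate a single moment of the uniform error, of order about $\log N$. It gives the logarithmic factor and the probability statement together, with no entropy integral or concentration theorem.

Several ideas are borrowed. Estimating a difference formula through the spectral density follows \cite{WS}. Joining a maximum point to a design point by a segment is familiar from the norming set argument \cite{JSW}, \cite[Chapter 3]{Wendland}, where it is applied to polynomials. Absorbing a small multiple of the maximum is a standard device for inequalities of Landau--Kolmogorov type. The moment estimate is Kolmogorov's chaining argument \cite[Chapter I]{RY}, with the dependence on the exponent retained. What we have not found elsewhere is the one-point proof of the power function estimate.

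Section \ref{sec:gp} recalls the elementary facts about GP regression that we use, and Section \ref{sec:ml} describes the multilevel emulator. Section \ref{sec:main} states and proves the theorem. The appendices record two standard arguments for completeness.

\section{Gaussian process (GP) emulation: background}\label{sec:gp}

Let $\D\subset\R^d$ be compact and convex with positive Lebesgue measure. It then contains a closed ball $B$, with centre $c$ and radius $r>0$. A design is a nonempty set $X=\{x_1,\dots,x_N\}\subset\D$ of distinct points, and its fill distance is
\[
h_X=\max_{x\in\D}\min_{i}|x-x_i| .
\]
For a random variable $\xi$ we write $\|\xi\|_q=(\mathbb{E}|\xi|^q)^{1/q}$. As usual, processes are taken to be separable, so that a supremum over $\D$ is almost surely a supremum over a fixed countable subset.

\subsection{Mat\'ern kernels and reproducing kernel Hilbert spaces}

The Mat\'ern kernel with smoothness $\nu>0$, correlation length $\lambda>0$ and variance $\sigma^2>0$ is \cite[Section 4.2]{RW}
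\[
K(x,x')=\sigma^2\int_{\R^d}\ee^{\ii\omega\cdot(x-x')}f(\omega)\,d\omega,
\qquad f(\omega)\propto\bigl(2\nu/\lambda^2+|\omega|^2\bigr)^{-\nu-d/2},\qquad \int_{\R^d} f=1 .
\]
Let $\HH$ be the reproducing kernel Hilbert space (RKHS) of $K/\sigma^2$, and put $k_x=K(\cdot,x)/\sigma^2$. Since $\langle k_x,k_{x'}\rangle_\HH=K(x,x')/\sigma^2$, the $k_x$ are unit vectors depending continuously on $x$, and every finite real combination satisfies
\begin{equation}\label{fourier}
\Bigl\|\sum_j\beta_jk_{z_j}\Bigr\|_\HH^2=\int_{\R^d}\Bigl|\sum_j\beta_j\ee^{\ii\omega\cdot z_j}\Bigr|^2f(\omega)\,d\omega .
\end{equation}
In particular the matrix $K(X,X)$ is invertible. The predictive mean for a function $y$ is
\[
m_X^y(x)=\sum_{i=1}^Na_i(x)y(x_i),\qquad\text{where}\quad K(X,X)\,a(x)=K(X,x).
\]
The equations for $a(x)$ say that $k_x-\sum_ia_i(x)k_{x_i}=Qk_x$, where $Q$ is the orthogonal projection onto $\{k_{x_1},\dots,k_{x_N}\}^\perp$. The power function is $x\mapsto\|Qk_x\|_\HH$. It vanishes on $X$, and we write
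\[
P_X=\max_{x\in\D}\|Qk_x\|_\HH\le1 .
\]

\subsection{Prediction error with a misspecified kernel}

Let $\eta\sim\mathrm{GP}(0,K_0)$, where the true covariance $K_0$ is stationary, continuous and integrable, for example another Mat\'ern kernel. We use the first half of Condition 1 of \cite{WTW,EG}.

\begin{cond}\label{dom}
The Fourier transforms of the kernels satisfy $\hat K_0\le A^2\hat K$ for a constant $A>0$.
\end{cond}

The variance of $\sum_j\beta_j\eta(z_j)$ is the integral in \eqref{fourier} with $f$ replaced by the spectral density of $K_0$. Under Condition \ref{dom}, that density is at most $A^2\sigma^2f$. Hence the prediction error $\eps=\eta-m_X^\eta$ is a centred GP with
\begin{equation}\label{var}
\|\eps(x)\|_2\le A\sigma P_X,\qquad
\|\eps(x)-\eps(x')\|_2\le A\sigma\|Q(k_x-k_{x'})\|_\HH\le A\sigma\|k_x-k_{x'}\|_\HH
\end{equation}
for $x,x'\in\D$.

For an integer $q\ge1$, a standard normal variable has $\mathbb{E}\xi^{2q}=1\cdot3\cdots(2q-1)\le q^q$, so $\|\xi\|_q\le\sqrt q$. Bounding a maximum of $q$th powers by their sum gives, for any centred normal variables $\xi_1,\dots,\xi_M$,
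\begin{equation}\label{max}
\bigl\|\max_i|\xi_i|\bigr\|_q\le M^{1/q}\sqrt q\,\max_i\|\xi_i\|_2 .
\end{equation}

\section{Multilevel emulation and error analysis}\label{sec:ml}

In \cite{EG}, simulators $y_1,\dots,y_L$ have resolutions $1\ge h_1>\dots>h_L$. With the conventions $y_0=0$ and $h_0=0$, the finest simulator $y_L$ is the sum of the increments $\delta_l=y_l-y_{l-1}$. Each increment is predicted from its own design $X_l$ of $N_l$ points, using a Mat\'ern kernel $K_l$ with parameters $\nu_l,\lambda_l,\sigma_l^2$. The predictions are then added, so the error of the emulator is at most the sum of the errors at the $L$ levels.

For a deterministic increment in the RKHS, \cite[Theorem 2]{EG} gives convergence without a rate. We do not need that result, but Appendix \ref{app:conv} gives its short standard proof.

\begin{prop}\label{conv}
Let $\HH_E$ be the RKHS of $K/\sigma^2$ on any set $E\subseteq\R^d$, and let $y\in\HH_E$. Let $x_1,x_2,\dots\in E$ be distinct points such that the $k_{x_i}$ span a dense subspace of $\HH_E$. For the designs $X=\{x_1,\dots,x_N\}$, as $N\to\infty$, the mean $m_X^y$ tends to $y$ in norm and pointwise, and the predictive covariance tends to zero pointwise.
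\end{prop}

For the allocation of runs, $\delta_l$ is instead modelled as a sample path of $\eta_l\sim\mathrm{GP}(0,K_{l,0})$, whose covariance may differ from $K_l$. This is the setting of the main theorem.

\section{Uniform tensor grids: the error in terms of the numbers of runs}\label{sec:main}

\begin{thm}[{cf.\ \cite[Theorem 3]{EG}}]\label{main}
Suppose that, for $l=1,\dots,L$:
\begin{enumerate}
\item $\D\subset\R^d$ is a compact convex set of positive Lebesgue measure;
\item $h_{X_l}\le c_1N_l^{-1/d}$, as is the case for uniform tensor grids and for all quasi-uniform designs (Appendix \ref{app:grid});
\item $K_l$ and $K_{l,0}$ satisfy Condition \ref{dom} with a constant $A_l$;
\item $\sigma_l\le c_2|h_l-h_{l-1}|^{2\alpha}$, where $\alpha>0$;
\item $N_l\ge2$.
\end{enumerate}
Then for every $p\in[0,1)$, with probability at least $p$,
\begin{equation}\label{bound}
\sum_{l=1}^L\sup_{x\in\D}\bigl|\eta_l(x)-m_{X_l}^{\eta_l}(x)\bigr|
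\le C\sum_{l=1}^L|h_l-h_{l-1}|^{2\alpha}N_l^{-\nu_l/d}\log^{1/2}\frac{N_l}{1-p}.
\end{equation}
The constant $C$ depends only on $\D$, $c_1$, $c_2$ and the parameters $\nu_l,\lambda_l,A_l$.
\end{thm}

Since $\log\frac{N_l}{1-p}\le\bigl(1+\log_2\frac1{1-p}\bigr)\log N_l$, for each fixed $p$ this is the bound \eqref{rate}, with a constant independent of the $N_l$ and $h_l$.

The three lemmas below concern one level, so we drop the index $l$. In them, $C$ denotes constants depending only on $\D$, $\nu$, $\lambda$ and the exponent $s$ of Lemma \ref{extra}. The first lemma recovers $k_x$ from the nodes $x+v,\,x+5v,\,x+25v,\dots$, with little weight on all nodes but the first.

\begin{lem}\label{extra}
Let $0<s\le\nu$ and $J=\lfloor s\rfloor$. Define weights $w_0,\dots,w_J$ by
\[
w(\zeta)=\sum_{j=0}^Jw_j\zeta^j=\prod_{n=1}^J\frac{1-5^{-n}\zeta}{1-5^{-n}},
\]
so that $w_0=1$ when $J=0$. Then, for all $x,v\in\R^d$,
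\[
\sum_{j=1}^J|w_j|\le\frac12
\qquad\text{and}\qquad
\Bigl\|k_x-\sum_{j=0}^Jw_jk_{x+5^jv}\Bigr\|_\HH\le C|v|^s .
\]
\end{lem}

\begin{proof}
Expanding the product and using $\sum_{n\ge1}5^{-n}=1/4$ gives
\[
\sum_{j=1}^J|w_j|=\frac{\prod_{n=1}^J(1+5^{-n})-1}{\prod_{n=1}^J(1-5^{-n})}\le\frac{\ee^{1/4}-1}{3/4}<\frac12 .
\]
The bounded function $\phi(\tau)=1-\sum_jw_j\ee^{\ii5^j\tau}$ has $\phi(0)=1-w(1)=0$ and $\phi^{(n)}(0)=-\ii^nw(5^n)=0$ for $1\le n\le J$. Thus $|\phi(\tau)|\le C\min(1,|\tau|)^{J+1}$. Also $f(\omega)\le C|\omega|^{-2s-d}$, because $s\le\nu$. By \eqref{fourier} and polar coordinates, the square of the norm to be estimated is
\[
\int_{\R^d}|\phi(\omega\cdot v)|^2f(\omega)\,d\omega
\le C\int_0^\infty\min(1,\rho|v|)^{2J+2}\,\frac{d\rho}{\rho^{2s+1}}
=C\Bigl(\frac1{2J+2-2s}+\frac1{2s}\Bigr)|v|^{2s}. \qedhere
\]
\end{proof}

Placing the first node at a design point yields the estimate of Wu and Schaback.

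\begin{lem}\label{power}
Every design $X\subset\D$ satisfies $P_X\le Ch_X^\nu$.
\end{lem}

\begin{proof}
Take $s=\nu$ in Lemma \ref{extra} and put $t=h_X/r$. Since $P_X\le1$, we may assume that $t\le5^{-J}$. Choose $x\in\D$ with $\|Qk_x\|_\HH=P_X$. The ball $x+t(B-x)$ lies in $\D$ by convexity and has radius $h_X$, so it contains a design point. Write this point as $x+v$, where $v=t(b-x)$ and $b\in B$.

For $j\le J$ we have $5^jt\le1$, so the node $x+5^jv$ lies on the segment $[x,b]\subset\D$. Apply $Q$ to the approximation in Lemma \ref{extra}. As $Qk_{x+v}=0$, we obtain
\[
P_X=\|Qk_x\|_\HH\le\sum_{j=1}^J|w_j|\,\|Qk_{x+5^jv}\|_\HH+C|v|^\nu\le\tfrac12P_X+C|v|^\nu .
\]
The claim follows because $|v|\le h_X\diam(\D)/r$.
\end{proof}

The last lemma passes from one input to all inputs. The $q$th moment of a maximum over exponentially many (in $q$) points costs only a constant factor in \eqref{max}, and the finer scales contribute a geometric series.

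\begin{lem}\label{moment}
There is an integer $\kappa\ge1$, depending only on $\D,\nu,\lambda$, such that under Condition \ref{dom}, for every integer $q\ge\kappa$,
\[
\bigl\|\sup_\D|\eps|\bigr\|_q\le A\sigma\sqrt q\,\bigl(2^\kappa P_X+2^{2-q}\bigr).
\]
\end{lem}

\begin{proof}
Lemma \ref{extra} with $s=\min(\nu,1/2)$ reads $\|k_x-k_{x'}\|_\HH\le C|x-x'|^s$. For $n\ge1$, tile $\R^d$ by cubes of diameter $(4^{-n}/C)^{1/s}$ and keep one point of $\D$ from each cube that meets $\D$. This gives sets $T_n\subset\D$ of $O(4^{nd/s})$ points and maps $\pi_n:\D\to T_n$ such that, for a suitable $\kappa$,
\[
|T_n|\le2^{\kappa n},\qquad\|k_x-k_{\pi_nx}\|_\HH\le4^{-n}\quad(x\in\D).
\]
Put
\[
W=\max_{x\in T_q}|\eps(x)|+\sum_{n\ge q}\,\max_{x\in T_{n+1}}|\eps(x)-\eps(\pi_nx)| .
\]
By the triangle inequality, $|\eps|\le W$ on every $T_n$ with $n\ge q$. For each $x\in\D$, \eqref{var} gives $\sum_n\mathbb{E}|\eps(x)-\eps(\pi_nx)|<\infty$, so $\eps(\pi_nx)\to\eps(x)$ almost surely. By separability, $\sup_\D|\eps|\le W$ almost surely. Finally, $|T_q|^{1/q}\le2^\kappa$ and $|T_{n+1}|^{1/q}\le2^{n+1}$, so \eqref{var} and \eqref{max} give
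\[
\|W\|_q\le A\sigma\sqrt q\,\Bigl(2^\kappa P_X+\sum_{n\ge q}2^{n+1}4^{-n}\Bigr)=A\sigma\sqrt q\,\bigl(2^\kappa P_X+2^{2-q}\bigr). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $S_l$ be the $l$th supremum in \eqref{bound}, and let $\kappa_l$ be the integer of Lemma \ref{moment} at level $l$. Put
\[
u=1+\log\frac1{1-p},\qquad q_l=\kappa_l+\Bigl\lceil u+\frac{\nu_l}{d}\log_2N_l\Bigr\rceil .
\]
Then $q_l\ge u$ and $2^{-q_l}\le N_l^{-\nu_l/d}$, while $q_l\le C\log\frac{N_l}{1-p}$ because $N_l\ge2$. Lemma \ref{power} gives $P_{X_l}\le CN_l^{-\nu_l/d}$. By Minkowski's inequality, Lemma \ref{moment} and the assumption on $\sigma_l$,
\[
\Bigl\|\sum_lS_l\Bigr\|_u\le\sum_l\|S_l\|_{q_l}
\le C\sum_l|h_l-h_{l-1}|^{2\alpha}N_l^{-\nu_l/d}\log^{1/2}\frac{N_l}{1-p}=:R .
\]
Markov's inequality for the $u$th moment now gives $\mathbb{P}\bigl(\sum_lS_l>\ee R\bigr)\le\ee^{-u}\le1-p$.
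\end{proof}

Two assumptions of \cite{EG} were not used: the independence of the levels, and the smallness of the fill distances (condition 5 there). The second disappears because Lemmas \ref{power} and \ref{moment} hold for every design. For fixed $p$ the bound is the same function \eqref{rate} of the numbers of runs, so the allocation problem in \cite[Proposition 2]{EG} is unchanged.

\begin{remark}
For the common choice $\nu=5/2$, Lemma \ref{extra} is the formula
\[
k_x=\frac{125\,k_{x+v}-30\,k_{x+5v}+k_{x+25v}}{96}+O(|v|^{5/2})\quad\text{in }\HH .
\]
The projection $Q$ removes the first term, which leaves $P_X\le\frac{31}{96}P_X+Ch_X^{5/2}$. The same three weights serve in every dimension. Reproducing quadratic polynomials from scattered data generically takes $(d+1)(d+2)/2$ design points, with weights that depend on their positions and have to be bounded.
\end{remark}

\section{Conclusions}

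We have proved the multilevel error bound of Ehara and Guillas using only the spectral density of the Mat\'ern kernel, orthogonal projection and the moments of a normal variable. The main saving comes from comparing the power function with its own maximum. The extrapolation nodes can then be placed freely on a segment, and the design has to supply only one of them. The rates themselves are those of \cite{WS,WTW,EG}, and we have not tried to optimize the constants.

\begin{thebibliography}{99}

\bibitem{EG} A. Ehara and S. Guillas. An adaptive strategy for sequential designs of multilevel computer experiments. arXiv:2104.02037, 2021.

\bibitem{JSW} K. Jetter, J. St\"ockler, and J. D. Ward. Error estimates for scattered data interpolation on spheres. \emph{Mathematics of Computation}, 68:733--747, 1999.

\bibitem{KS} D. Krieg and M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. arXiv:2009.11275, 2020.

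\bibitem{NWW} F. J. Narcowich, J. D. Ward, and H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. \emph{Mathematics of Computation}, 74:743--763, 2005.

\bibitem{RW} C. E. Rasmussen and C. K. I. Williams. \emph{Gaussian Processes for Machine Learning}. MIT Press, 2006.

\bibitem{RY} D. Revuz and M. Yor. \emph{Continuous Martingales and Brownian Motion}. Springer, third edition, 1999.

\bibitem{RG} L. F. Richardson and J. A. Gaunt. The deferred approach to the limit. \emph{Philosophical Transactions of the Royal Society A}, 226:299--361, 1927.

\bibitem{STK} S. Salatovic, A. L. Teckentrup, and S. Krumscheid. Multilevel Gaussian processes with applications to inverse problems. arXiv:2610.23202, 2026.

\bibitem{TW} R. Tuo and W. Wang. Kriging prediction with isotropic Mat\'ern correlations: robustness and experimental designs. \emph{Journal of Machine Learning Research}, 21, 2020. arXiv:1911.05570.

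\bibitem{WTW} W. Wang, R. Tuo, and C. F. J. Wu. On prediction properties of kriging: uniform error bounds and robustness. \emph{Journal of the American Statistical Association}, 115:920--930, 2020. arXiv:1710.06959.

\bibitem{Wendland} H. Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2004.

\bibitem{WS} Z. Wu and R. Schaback. Local error estimates for radial basis function interpolation of scattered data. \emph{IMA Journal of Numerical Analysis}, 13:13--27, 1993.

\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{conv}}\label{app:conv}

\begin{proof}
Let $Q_N$ be the orthogonal projection of $\HH_E$ onto $\{k_{x_1},\dots,k_{x_N}\}^\perp$. For each $g\in\HH_E$, the norm of $Q_Ng$ is the distance from $g$ to the span of $k_{x_1},\dots,k_{x_N}$, which tends to zero by density. The function $m_X^y$ lies in this span and agrees with $y$ on $X$, so $y-m_X^y=Q_Ny\to0$ in norm. Pointwise convergence follows from the reproducing property. The predictive covariance at $(x,x')$ equals $\sigma^2\langle Q_Nk_x,k_{x'}\rangle$, which also tends to zero.
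\end{proof}

The proof in \cite{EG} asserts that $Q_N\to0$ in operator norm. This fails when $\HH_E$ has infinite dimension, since then $\|Q_N\|=1$ for all $N$, but convergence on each fixed vector is enough.

\section{The fill distance of grids and quasi-uniform designs}\label{app:grid}

Let $N\ge2$, and let $\Delta$ be the least distance between two design points. Quasi-uniformity means that $h_X\le C\Delta$ with $C$ independent of $N$. The open balls of radius $\Delta/2$ about the design points are disjoint and lie in a ball of radius $\frac32\diam(\D)$. Comparing volumes gives $\Delta\le3\diam(\D)N^{-1/d}$, and hence assumption 2 of Theorem \ref{main}.

A uniform tensor grid $X=\D\cap(z+\gamma\mathbb{Z}^d)$ is quasi-uniform. Indeed, put $t=\gamma\sqrt d/r$. If $t\le1$, then for every $x\in\D$ the ball $x+t(B-x)\subset\D$ has radius $\gamma\sqrt d$, so it contains a grid point. Hence $h_X\le t\diam(\D)$, and this inequality is trivial when $t>1$. Since $\gamma\le\Delta$, the claim follows. If the axes have different spacings with bounded ratios, the same argument applies with $\gamma$ the largest spacing, for which $\gamma\le C\Delta$.

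\end{document}
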